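# Convolution-ReLU-Max-Pooling: The Exact Minimax Detector of a Template in Improper Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The widely linear matched filter (WLMF) maximizes the output signal-to-noise ratio (SNR) whatever the noise density, and has been proposed as an explanation of complex-valued convolutional neural networks (CNNs). However, an SNR criterion does not single out the activation or the pooling, and for a known noise law the usual chain is in general suboptimal. We show that the chain becomes exactly optimal when the noise law is known only through convex bounds, such as covariance or sub-Gaussian bounds. For any measurable detector of a template at an unknown location, one widely linear convolution, followed by ReLU, max-pooling and clipping, has worst-case false-alarm and miss probabilities that are no larger. When the noise is dominated in convex order by a reference law, every admissible detector equals such a network at every input, and hinge-loss minimization gives its weights. We then identify the kernel. With second-order information only, it is a WLMF with a soft-thresholded spectrum, and the minimax operating characteristic has a closed form. The unmodified WLMF can be at chance level after pooling while the minimax error tends to zero. For Gaussian-dominated noise, the kernel is a nonnegative combination of shifted WLMFs, and approaches the WLMF on long records. The same principle yields the modulus activation and deep pooling architectures.**

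## I. Introduction

Stanković and Mandic [1] interpret a convolutional layer as a bank of matched filters. Wang *et al.* [2] carry this view over to complex-valued networks and improper noise. They derive the WLMF from second-order statistics alone, and note that its output peak survives rectification and max-pooling. This shows that the convolution-activation-pooling chain can carry out matched filtering. A derivation of CNNs from first principles, which is the stated aim of [2], needs a statistical problem that this chain solves optimally.

The natural candidate is detection at an unknown location. Let $S$ be the cyclic shift on $\mathbb C^N$, let $x$ be a known template, and let $v$ be noise. From one observation $r$, we must decide between

$$\mathcal H_0:\ r=v,\qquad \mathcal H_1:\ r=S^kx+v\ \text{ for some } k. \tag{1}$$

Write $\underline r=[r^T,r^H]^T$ for the augmented vector. Let $R_q\succ0$ be the augmented noise covariance, formed from a circulant covariance $R_v$ and a circulant complementary covariance $C_v$. Then

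$$\langle a,r\rangle_R\triangleq \underline a^HR_q^{-1}\underline r \tag{2}$$

is a real inner product preserved by $S$. The WLMF output at lag $k$ is $\langle x,S^{-k}r\rangle_R$, and its SNR is $\|x\|_R^2$ [2].

For Gaussian noise, the optimal detector for (1) thresholds $\sum_k\exp\langle x,S^{-k}r\rangle_R$, which involves neither a ReLU nor a maximum. Yan *et al.* [3] represent pooled matched filtering as a neural network, and point out that it is in general suboptimal in both the Neyman–Pearson and the minimax sense when the noise law is fixed. Other accounts obtain ReLU and max-pooling from template matching [4] or max-sum inference [5], without proving that they minimize an error probability.

We instead retain the premise of [2] that the noise density is unknown, and ask for the best worst-case error probabilities among all detectors. The main results are the following.

- For every noise class of the type defined in Section II, a convolution-ReLU-max-pooling network with one channel per template is exactly minimax, at every record length and SNR (*Theorem 1*).
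- For noise dominated by a reference law, there are no other admissible detectors (*Theorem 2*).
- The optimal kernel is in general a modified WLMF, with a modification that depends on what is known about the noise tails (*Theorems 3 and 4*).

The closest work lies in robust detection. Exact minimax tests are classical for classes defined by 2-alternating capacities [6]. Magesh *et al.* [7] show that moment classes may lack the stochastic ordering behind that theory, and treat continuous observations by discretization. Robust matched filters [8] optimize the SNR within the linear class. Affine detectors and their combinations are near-optimal in certain parametric families [9], and have risk bounds, without a general optimality guarantee, in nonparametric ones [10]. The minimax probability machine [11] finds the best hyperplane between two moment classes through the Chebyshev bound of Marshall and Olkin [12]. Randomized linear rules are minimax under constraints on prescribed features [13], [14]. To our knowledge, the exact optimality and uniqueness of the convolution-ReLU-max-pooling chain have not been established before.

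Our main tool, *Lemma 1*, adapts the convex price function duality of Bayesian persuasion [15], [16] to classes of laws and to arbitrary Borel functions. The averaging over a group is the Hunt–Stein argument [17]. Convex acceptance regions also appear in Birnbaum's complete class theorem for exponential families [18].

Section II sets up the model, and Section III proves optimality and uniqueness. Section IV compares the optimal kernel with the WLMF. Section V treats other activations, depth and classification, and Section VI concludes.

## II. Minimax detection model

Regard $V=\mathbb C^N$ as a real vector space. Let $x_1,\dots,x_K$ be templates, and let $G$ be a compact group of invertible real-linear maps of $V$, with normalized Haar measure $dg$. Under $\mathcal H_1$, we have $r=gx_j+v$ for unknown $j$ and $g$. Problem (1) is the case $K=1$, $G=\{S^k\}$.

The law of $v$ belongs to a class $\mathcal P$ of Borel laws with finite mean, subject to three assumptions.

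- **(A1)** $\mathcal P$ is convex and invariant under $G$.
- **(A2)** If the law of $v$ is in $\mathcal P$, and $\iota$ is a finitely valued random variable jointly distributed with $v$, then the law of $E[v\mid\iota]$ is in $\mathcal P$.
- **(A3)** Some $P_\circ\in\mathcal P$ has full support.

Assumption (A2) says that averaging out part of a permitted noise leaves a permitted noise. By Jensen's inequality, (A1) and (A2) hold whenever $\mathcal P$ is defined by a $G$-invariant family of upper bounds on the means of convex functions. Sub-Gaussian bounds and moment bounds are of this form. Two instances are used below.

- The *second-order class* $\mathcal P_2$ is defined by $E[v]=0$ and $E[\underline v\,\underline v^H]\preceq R_q$.
- The *dominated class* $\mathcal P(P_\circ)$ is defined by $E[h(v)]\le E_{P_\circ}[h(v)]$ for all convex $h:V\to\mathbb R$. Here $P_\circ$ is any $G$-invariant law with finite mean and full support.

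A *detector* is a Borel function $\phi:V\to[0,1]$, giving the probability of declaring $\mathcal H_1$. With $\bar E\triangleq\sup_{P\in\mathcal P}E_P$, its *risks* are the worst-case false-alarm and miss probabilities

$$\alpha(\phi)\triangleq\bar E[\phi(v)],\qquad \beta_j(\phi)\triangleq\sup_{g\in G}\bar E[1-\phi(gx_j+v)]. \tag{3}$$

*Remark 1*: The risks over $\mathcal P_2$ do not change if the augmented covariance is required to equal $R_q$, as in [2]. Indeed, let $P\in\mathcal P_2$ have augmented covariance $R'$. Mix it, with weight $\varepsilon$, with a centered Gaussian law of augmented covariance $(R_q-(1-\varepsilon)R')/\varepsilon$. The mixture has augmented covariance $R_q$, and changes $E[\phi]$ by at most $\varepsilon$.

Every real affine function on $V$ is a widely linear filter with conjugate weights and a real bias,

$$\ell_j(r)=f_j^Hr+f_j^Tr^*+b_j .$$

Write $(t)_+=\mathrm{ReLU}(t)=\max\{t,0\}$. For $\ell=(\ell_1,\dots,\ell_K)$, define the network

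$$M_\ell(r)\triangleq\max_{j,\,g}\ \mathrm{ReLU}\big(\ell_j(g^{-1}r)\big),\qquad \phi_\ell\triangleq\min\{1,M_\ell\}. \tag{4}$$

For the shift group, this is a $K$-channel convolution, a ReLU and global max-pooling, clipped to give a probability. Its hinge losses on negative and positive examples are

$$A(\ell)\triangleq\bar E[M_\ell(v)],\qquad B_j(\ell)\triangleq\bar E\big[(1-\ell_j(x_j+v))_+\big]. \tag{5}$$

Both are convex in $\ell$. Since $\phi_\ell$ is $G$-invariant, $\phi_\ell\le M_\ell$ and $1-\phi_\ell\le(1-\ell_j)_+$, we have

$$\alpha(\phi_\ell)\le A(\ell),\qquad \beta_j(\phi_\ell)\le B_j(\ell). \tag{6}$$

Two elementary facts will be needed.

**(F1)** If $h,h'$ are finite convex functions with $h+h'\ge1$, then some affine $\lambda$ satisfies $1-h'\le\lambda\le h$. This is the sandwich form of Fenchel duality [19, Thm. 31.1].

**(F2)** For every $y\in V$, there is a Borel weight $\omega_y:V\to[0,1]$ with $E_{P_\circ}[\omega_y]>0$ and $E_{P_\circ}[\omega_y(v)(v-y)]=0$. To see this, note that the barycenters $E_{P_\circ}[\omega v]/E_{P_\circ}[\omega]$ form a convex set. It is dense by (A3), and is therefore all of $V$. By (A2), it follows that every point of $V$ is an atom of some law in $\mathcal P$.

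*Lemma 1*: For every Borel $\psi:V\to[0,1]$, there is a finite convex function $h\ge\psi$ with $\bar E[h(v)]=\bar E[\psi(v)]$.

*Proof:* Put $\eta=\bar E[\psi(v)]$. Let $\mathcal C$ be the set of convex $h:V\to[0,\infty)$ with $\bar E[h(v)]\le\eta$. We first find a member of $\mathcal C$ which dominates $\psi$ at given points $y_1,\dots,y_n$.

Consider all pairs $(v,\iota)$ with the law of $v$ in $\mathcal P$ and $\iota\in\{0,\dots,n\}$. For $1\le i\le n$, set

$$p_i=\Pr\{\iota=i\},\qquad d_i=E\big[(v-y_i)\mathbf 1_{\{\iota=i\}}\big].$$

Let $U(d)\in[0,1]$ be the supremum of $\sum_ip_i\psi(y_i)$ over the pairs with a given $d=(d_1,\dots,d_n)$. Joint laws can be mixed by (A1), so $U$ is concave on a convex domain.

If $d=0$, then $E[v\mid\iota]=y_i$ on $\{\iota=i\}$. Hence $U(0)\le\eta$ by (A2).

For any $i$ and $e\in V$, take $v\sim P_\circ$, and let $\iota=i$ with conditional probability $\omega_{y_i+e}(v)$ and $\iota=0$ otherwise. Then $d_i$ is a positive multiple of $e$, and the other components vanish. Thus $0$ is interior to the domain, and $U$ has a supergradient there. That is, there are real linear functionals $L_i$ with $U(d)\le\eta-\sum_iL_i(d_i)$.

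With $\lambda_i(r)=\psi(y_i)+L_i(r-y_i)$, this gives

$$\sum_{i=1}^nE\big[\mathbf 1_{\{\iota=i\}}\lambda_i(v)\big]\le\eta\quad\text{for every pair }(v,\iota).$$

Let $\iota$ select the largest of $0,\lambda_1(v),\dots,\lambda_n(v)$. It follows that $h=\max_i(\lambda_i)_+$ lies in $\mathcal C$, and $h(y_i)\ge\psi(y_i)$ for all $i$.

Next, Jensen's inequality and (F2) give

$$0\le h(y)\le \eta/E_{P_\circ}[\omega_y]\qquad(h\in\mathcal C,\ y\in V). \tag{7}$$

A pointwise bounded sequence of finite convex functions has a locally uniformly convergent subsequence [19, Thm. 10.9]. By Fatou's lemma, $\mathcal C$ is closed, and hence compact, under this convergence. The closed sets $\{h\in\mathcal C:h(y)\ge\psi(y)\}$, $y\in V$, have the finite intersection property, so they have a common element. $\square$

## III. Optimality of the convolution-activation-pooling chain

*Theorem 1*: Assume (A1)–(A3), and let $\phi$ be any detector.

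(a) There is an $\ell$ with $A(\ell)\le\alpha(\phi)$ and $B_j(\ell)\le\beta_j(\phi)$ for all $j$. In particular, no risk of the network $\phi_\ell$ exceeds the corresponding risk of $\phi$.

(b) If $\phi$ takes only the values 0 and 1, there is an $\ell$ such that no risk of the hard decision $\mathbf 1\{M_\ell\ge1\}$ exceeds the corresponding risk of $\phi$.

*Proof:* Write $\alpha,\beta_j$ for the risks of $\phi$.

*Part (a):* The detector $\bar\phi(r)=\int\phi(gr)\,dg$ is invariant. By (A1) and Fubini's theorem, its risks are at most $\alpha,\beta_j$. *Lemma 1* supplies finite convex functions $h\ge\bar\phi$ and $h_j\ge1-\bar\phi$ with

$$\bar E[h(v)]\le\alpha,\qquad \bar E[h_j(x_j+v)]\le\beta_j .$$

Averaging $h$ over $G$ preserves these properties, so we take $h$ invariant.

Since $h+h_j\ge1$, (F1) gives an affine $\ell_j$ with $1-h_j\le\ell_j\le h$. As $h$ is invariant and nonnegative, $M_\ell\le h$. As $h_j$ is nonnegative, $(1-\ell_j)_+\le h_j$. Taking expectations and using (6) proves (a).

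*Part (b):* If $\alpha=1$, take $\ell_j\equiv1$. Otherwise, define

$$C_j=\{z:\ P(\{z-x_j\})>\beta_j\ \text{for some }P\in\mathcal P\}.$$

This set is convex. Indeed, mix two such laws and merge their two atoms by (A2). The merged atom has mass greater than $\beta_j$, and its position sweeps the whole segment as the mixing weight varies.

For every $g$, we have $\phi=1$ on $gC_j$, since otherwise a miss probability would exceed $\beta_j$. Let $h$ be the $G$-average of the majorant of $\phi$ from *Lemma 1*. Then $h\ge1$ on $C_j$ and $\bar E[h(v)]\le\alpha<1$. The set $O=\{h<1\}$ is therefore nonempty, open, convex, invariant and disjoint from $C_j$. By separation, some affine $\ell_j$ is below 1 on $O$ and at least 1 on $C_j$. If $C_j$ is empty, take $\ell_j\equiv0$.

The rule $\mathbf 1\{M_\ell\ge1\}$ raises no alarm on $O$, so its false-alarm risk is at most $\alpha$ by Markov's inequality. Now suppose that the event $\mathcal E=\{\ell_j(x_j+v)<1\}$ has probability $q>0$. The point $z=x_j+E[v\mid\mathcal E]$ satisfies $\ell_j(z)<1$, so $z\notin C_j$. By (A2), some law in $\mathcal P$ has mass at least $q$ at $z-x_j$. Hence $q\le\beta_j$. Invariance extends this bound to every $gx_j$. $\square$

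For $K=1$, let $\beta^\star(\alpha)$ be the infimum of $\beta(\phi)$ over all detectors with $\alpha(\phi)\le\alpha$. A detector attaining it is called *minimax at level* $\alpha$.

*Corollary 1*: For $K=1$, a minimax detector $\phi_\ell$ is obtained from the convex program in $2N+1$ real variables

$$\beta^\star(\alpha)=\min\{B(\ell):A(\ell)\le\alpha\}. \tag{8}$$

The function $\beta^\star$ is convex and strictly decreasing on $[0,1]$.

*Proof:* The two infima agree by *Theorem 1* and (6). The set $\{A\le\alpha,\ B\le1\}$ contains $\ell=0$, and is closed by Fatou's lemma. Its members are pointwise bounded above as in (7), and are nonnegative at $x+E_{P_\circ}[v]$ by Jensen's inequality. Being affine, they form a compact set, so the minimum is attained.

Convexity of $\beta^\star$ follows from (8), and $\beta^\star(1)=0$. If $\alpha(\phi)<1$, then $\phi(y)<1$ at some $y$, and (F2) gives $\beta(\phi)>0$. Thus $\beta^\star>0$ on $[0,1)$, and convexity makes it strictly decreasing. $\square$

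We next prove the converse for dominated noise. A detector is *admissible* if no other detector has all risks at most as large and at least one strictly smaller.

*Theorem 2*: Let $G$ be finite and $\mathcal P=\mathcal P(P_\circ)$. Let $\phi$ be an admissible detector with risks $\alpha<1$ and $\beta_1,\dots,\beta_K$. Exactly one $\ell$ satisfies $A(\ell)\le\alpha$ and $B_j(\ell)\le\beta_j$ for all $j$. For this $\ell$ these inequalities are equalities, and

$$\phi(r)=\phi_\ell(r)\quad\text{for every } r\in\mathbb C^N. \tag{9}$$

In particular, for $K=1$ and $0<\alpha<1$, the network (4) obtained from (8) is the only minimax detector.

*Proof:* For convex functions, $\bar E=E_{P_\circ}$, so take $v\sim P_\circ$ throughout. As in *Corollary 1*, every $\beta_j$ is positive. By full support, two ordered continuous functions with the same finite mean agree everywhere.

We first establish a rigidity property.

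$(\ast)$ *Let $\mu_1,\dots,\mu_n$ be affine, with $E[\mu_i(x_j+v)_+]\le\beta_j$. If their average $\bar\mu$ satisfies $E[\bar\mu(x_j+v)_+]=\beta_j$, then they are all equal.*

Indeed, each mean must equal $\beta_j$, and the inequality $\bar\mu_+\le\frac1n\sum_i(\mu_i)_+$ must be an equality everywhere. So each $\mu_i$ is positive somewhere, and no two ever have strictly opposite signs. If one is constant, the others are nonnegative everywhere, and hence also constant. Otherwise, all are positive on the same open half-space. In both cases they are positive multiples of one another, and the equality of the means proves $(\ast)$.

By *Lemma 1*, there are finite convex $h\ge\phi$ and $h_{j,g}\ge1-\phi$ with $E[h(v)]\le\alpha$ and $E[h_{j,g}(gx_j+v)]\le\beta_j$. By (F1), choose affine $\lambda_{j,g}$ with $1-h_{j,g}\le\lambda_{j,g}\le h$. Put

$$H=\max_{j,g}(\lambda_{j,g})_+,\qquad \ell_j(r)=\frac1{|G|}\sum_g\lambda_{j,g}(gr).$$

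Then $M_\ell(r)\le|G|^{-1}\sum_gH(gr)$. Since $gv$ has the law of $v$,

$$A(\ell)\le E[H(v)]\le E[h(v)]\le\alpha, \tag{10}$$

$$B_j(\ell)\le\frac1{|G|}\sum_gE\big[(1-\lambda_{j,g}(gx_j+v))_+\big]\le\frac1{|G|}\sum_gE[h_{j,g}(gx_j+v)]\le\beta_j. \tag{11}$$

By (6) and admissibility, equality holds throughout (10) and (11). Therefore $h=H$ and $h_{j,g}=(1-\lambda_{j,g})_+$ everywhere. Applying $(\ast)$ to the functions $r\mapsto1-\lambda_{j,g}(gr)$ gives $\lambda_{j,g}(r)=\ell_j(g^{-1}r)$, so that $H=M_\ell$.

The bounds $1-h_{j,g}\le\phi\le h$ now read

$$\min\{1,\ell_j(g^{-1}r)\}\le\phi(r)\le M_\ell(r)\quad\text{for all }j,g,r.$$

Together with $0\le\phi\le1$, this is (9).

If $\ell'$ also satisfies the stated inequalities, so does $(\ell+\ell')/2$, and admissibility again forces equality. Then $(\ast)$ gives $\ell'=\ell$. Finally, for $K=1$, every minimax detector has risks $(\alpha,\beta^\star(\alpha))$ and is admissible, because $\beta^\star$ is strictly decreasing. $\square$

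*Remark 2*: *Theorem 2* assumes no linearity, invariance or continuity of $\phi$. The filter, the sharing of weights, the ReLU and the maximum all follow from admissibility. Since (4) is bounded and piecewise affine, every nonconstant differentiable detector is inadmissible. Assumption (A2) cannot be dropped, as the class consisting of one Gaussian law shows.

*Remark 3*: For the dominated class, (5) consists of ordinary expected hinge losses under $P_\circ$. Minimizing them, with the locations of the positive examples known, therefore returns the unique minimax detector for the whole class. At the optimum, the two training losses equal the two worst-case error probabilities.

## IV. Performance analysis of the minimax kernel

We now return to (1), fix $0<\alpha<1$, and write the solution of (8) as $\ell(r)=\langle y,r\rangle_R+b$. This is the WLMF of an *effective template* $y$. The interpretation in [2] corresponds to $y\propto x$.

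**Second-order information.** Let $\tilde r(m)$, $m\in\mathbb Z_N$, be the unitary discrete Fourier transform of $r$. This transform reduces $R_q$ to $2\times2$ augmented spectral matrices $\Phi(m)$. Define

$$u_m(r)\triangleq\Phi(m)^{-1/2}\,[\tilde r(m),\ \tilde r(-m)^*]^T,\qquad s_m\triangleq\|u_m(x)\|.$$

Then $\langle a,r\rangle_R=\sum_mu_m(a)^Hu_m(r)$ and $u_m(Sr)=e^{-2\pi\mathrm i m/N}u_m(r)$. The quantity $s_m^2=s_{-m}^2$ is the contribution of frequency $m$ to the SNR of the WLMF. The covariance bound in $\mathcal P_2$ says that the stacked vector $u(v)\in\mathbb C^{2N}$ satisfies $E[u(v)u(v)^H]\preceq I$.

For $t\ge1$, put $\tau_0=\sqrt{t-1}$ and $\tau_m=\sqrt t$ for $m\ne0$. Define the soft-thresholded template $y_t$ and its SNR by

$$\tilde y_t(m)\triangleq\Big(1-\frac{\tau_m}{s_m}\Big)_+\tilde x(m),\qquad D(t)\triangleq\|y_t\|_R^2=\sum_m(s_m-\tau_m)_+^2, \tag{12}$$

with $\tilde y_t(m)=0$ when $s_m=0$.

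*Theorem 3*: For $\mathcal P=\mathcal P_2$, the minimax operating characteristic is

$$\beta^\star(\alpha)=\max_{t\ge1}\frac{1-\alpha t}{1+D(t)}. \tag{13}$$

If $t$ is a maximizer, the unique solution of (8) is

$$\ell(r)=\alpha t+2\beta^\star(\alpha)\,\langle y_t,\ r-x+y_t\rangle_R. \tag{14}$$

The least value of $\alpha(\phi)+\beta(\phi)$ over all detectors is $1/t_\star$, where $t_\star$ is the unique root of $t=1+D(t)$.

*Proof:* Introduce the convex functions

$$F_0(z)=\max\Big\{1+\|u_0(z)\|^2,\ \max_{m\neq0}\|u_m(z)\|^2\Big\},\qquad F_1(z)=1+\|z-x\|_R^2.$$

We claim that, for every affine $\ell$,

$$A(\ell)=\sup_z\frac{\ell(z)_+}{F_0(z)},\qquad B(\ell)=\sup_z\frac{(1-\ell(z))_+}{F_1(z)}. \tag{15}$$

For the upper bounds, let the event $\mathcal E=\{M_\ell(v)>0\}$ have probability $p>0$. Let $\kappa$ be a lag attaining the maximum in (4), and put $z=E[S^{-\kappa}v\mid\mathcal E]$. Then $E[M_\ell(v)]=p\,\ell(z)$. For a unit vector $c\in\mathbb C^2$, the Cauchy–Schwarz inequality gives

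$$p\,|c^Hu_m(z)|\le E\big[\mathbf 1_{\mathcal E}|c^Hu_m(v)|\big]\le\sqrt p .$$

Since $u_0$ is shift-invariant and $E[v]=0$, we also have

$$p\,|c^Hu_0(z)|=\big|E[(\mathbf 1_{\mathcal E}-p)\,c^Hu_0(v)]\big|\le\sqrt{p(1-p)}.$$

Hence $pF_0(z)\le1$. Similarly, let $\mathcal E'=\{\ell(x+v)<1\}$ have probability $q>0$, and put $z=x+E[v\mid\mathcal E']$. The hinge loss equals $q(1-\ell(z))$. The last estimate, applied to the stacked vector $u$, gives $qF_1(z)\le1$, which is the bound of [12].

For the lower bounds, fix $z$, and put $t=F_0(z)$ and $\bar z=N^{-1}\sum_kS^kz$. Place mass $1/(Nt)$ at each $S^kz$, and the remaining mass at $-\bar z/(t-1)$. If $t=1$, then $\bar z=0$ and no mass remains. This law has zero mean, and the covariance of $u(v)$ is block diagonal. Its blocks are $u_m(z)u_m(z)^H/t$ for $m\ne0$ and $u_0(z)u_0(z)^H/(t-1)$ for $m=0$, the latter being zero if $t=1$. The law thus lies in $\mathcal P_2$, and $E[M_\ell(v)]\ge\ell(z)_+/t$.

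Likewise, with $d=\|z-x\|_R^2$, place mass $1/(1+d)$ at $z-x$ and any remaining mass at $-(z-x)/d$. This law lies in $\mathcal P_2$ and gives the second lower bound. This proves (15).

By (15), for $\beta\ge0$, the conditions $A(\ell)\le\alpha$ and $B(\ell)\le\beta$ are equivalent to

$$1-\beta F_1\le\ell\le\alpha F_0. \tag{16}$$

By (F1), such an $\ell$ exists exactly when $\alpha F_0+\beta F_1\ge1$ everywhere. The constraint $F_0(z)\le t$ means that $\|u_m(z)\|\le\tau_m$ for all $m$. Under this constraint, the minimum of $F_1$ is $1+D(t)$, attained at $z_t=x-y_t$. The criterion therefore becomes

$$\alpha t+\beta\,(1+D(t))\ge1\quad\text{for all }t\ge1, \tag{17}$$

which proves (13).

For a maximizer $t$ and $\beta=\beta^\star(\alpha)$, we have $1-\beta F_1(z_t)=\alpha t\ge\alpha F_0(z_t)$. Any $\ell$ satisfying (16) must then be the tangent to the smooth function $1-\beta F_1$ at $z_t$. This is (14).

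Finally, $D$ is continuous, convex and nonincreasing, so $t_\star$ exists and is unique. The criterion (17) holds for all attainable nonnegative pairs, and at $t_\star$ it gives $\alpha+\beta\ge1/t_\star$. If $t_\star=1$, a constant detector attains this bound. Otherwise, choose $\alpha,\beta\ge0$ with $\alpha+\beta=1/t_\star$ and $\alpha+\beta D'(t_\star)=0$. The convex left side of (17) is then minimized at $t_\star$, where it equals 1. $\square$

The thresholding in (12) can decide whether detection is possible at all.

*Corollary 2*: For each $N\ge11$ and each $R_q$, there is a template with $\|x\|_R^2=(N-3)/2$ and the following properties over $\mathcal P_2$. Every detector which depends only on the pooled WLMF output $\max_k\langle x,S^{-k}r\rangle_R$ has $\alpha+\beta\ge1$. The best network (4) has $\alpha+\beta<24/(N-3)$.

*Proof:* Choose $x$ with $s_0=0$, $s_{\pm1}=\sigma=\sqrt{(N-3)/8}$, and $s_m=1/2$ otherwise. Then $\sum_ms_m^2=(N-3)/2$ and $\theta\triangleq\sum_ms_m^2/\sum_ms_m\le1$.

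Define $z$ by $\tilde z(0)=0$ and $\tilde z(m)=\theta\tilde x(m)/s_m$ for $m\ne0$. Since $F_0(z)=1$, a uniformly random shift of $z$ is a permitted noise. Under $\mathcal H_0$ with this noise, the pooled output is the constant $\theta\sum_ms_m=\|x\|_R^2$. Under $\mathcal H_1$ with $v=0$, it is the same constant. This proves the first claim.

For the second, $D(t)=2(\sigma-\sqrt t)_+^2$ gives $\sqrt{t_\star}=2\sigma-\sqrt{2\sigma^2-1}\ge(2-\sqrt2)\sigma$. Hence $1/t_\star<3/\sigma^2$. $\square$

For example, $N=80003$ gives a WLMF SNR of 46 dB. The pooled WLMF is at chance level in the worst case, while the optimal network has $\alpha+\beta\approx2.9\times10^{-4}$.

**Gaussian-dominated noise.** Control of the noise tails restores the role of the WLMF. Let $\rho(k)=\langle x,S^kx\rangle_R/\|x\|_R^2$ be the normalized autocorrelation of the template.

*Theorem 4*: Let $\mathcal P=\mathcal P(P_\circ)$, where $P_\circ$ is the centered Gaussian law with augmented covariance $R_q$. Let $y$ be the effective template of the minimax detector.

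(a) There are weights $\pi_k=\pi_{-k}\ge0$ such that $y=\sum_k\pi_kS^kx$.

(b) Let $N\to\infty$ with $\alpha$ fixed. Suppose that $\sum_k\rho(k)^2=N^{o(1)}$ and $\|x\|_R^2/(2\ln N)\to\gamma\in(1,\infty)$. Then

$$\beta^\star(\alpha)=N^{-(\sqrt\gamma-1)^2+o(1)},\qquad \frac{\langle y,x\rangle_R}{\|y\|_R\|x\|_R}\to1. \tag{18}$$

*Proof:* All norms and gradients refer to (2), for which $v\sim P_\circ$ is standard Gaussian. Let $\xi$ be a real standard Gaussian variable.

*Part (a):* We may assume $y\ne0$. Put $F_\varepsilon(t)=\varepsilon\ln(1+\sum_ke^{t_k/\varepsilon})$, and let $A_\varepsilon(\ell)=E[F_\varepsilon(t)]$ with $t_k=\ell(S^{-k}v)$. Then $A\le A_\varepsilon\le A+\varepsilon\ln(N+1)$.

For small $\varepsilon$, let $\ell_\varepsilon$ minimize $B$ subject to $A_\varepsilon\le\alpha$. It lies in the compact set of *Corollary 1*, and $B(\ell_\varepsilon)\le\beta^\star(\alpha-\varepsilon\ln(N+1))$. By the continuity of $\beta^\star$ and the uniqueness in *Theorem 2*, its effective template $y_\varepsilon$ tends to $y$. In particular, $y_\varepsilon\ne0$ for small $\varepsilon$.

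Since $\ell=0$ is strictly feasible, $\nabla_yB+\nu\nabla_yA_\varepsilon=0$ at $\ell_\varepsilon$ for some $\nu\ge0$. Differentiating $B=E[(1-b-\langle y,x\rangle_R+\|y\|_R\,\xi)_+]$ gives $\nabla_yB=-qx+cy_\varepsilon$, with $q,c>0$. Gaussian integration by parts gives

$$\nabla_yA_\varepsilon=\sum_na_nS^ny_\varepsilon,\qquad a_n=\sum_kE[\partial_k\partial_{k+n}F_\varepsilon].$$

Here $\partial_k\partial_lF_\varepsilon=(\delta_{kl}p_k-p_kp_l)/\varepsilon$, where $p_k=\partial_kF_\varepsilon>0$ and $\sum_kp_k<1$. Hence $a_n=a_{-n}\le0$ for $n\ne0$, and $\sum_na_n\ge0$. The stationarity condition becomes

$$(I-T)\,y_\varepsilon=\frac{q}{c+\nu a_0}\,x,\qquad T=\sum_{n\ne0}\frac{\nu|a_n|}{c+\nu a_0}S^n .$$

The coefficients of $T$ are symmetric, nonnegative and sum to less than 1. The expansion $(I-T)^{-1}=\sum_iT^i$ places $y_\varepsilon$ in the cone generated by the vectors $(S^k+S^{-k})x$. A finitely generated cone is closed, so it also contains $y$.

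*Part (b):* Put $e=x/\|x\|_R$, $\Lambda=\sqrt{2\ln N}$ and $\Lambda_\alpha=\sqrt{2\ln(N/\alpha)}$. Since $E[(\xi-t)_+]\le\exp(-t^2/2)$ for $t\ge0$, the function $\langle e,r\rangle_R-\Lambda_\alpha$ is feasible in (8). For large $N$, it gives

$$\beta^\star(\alpha)\le\exp\big(-\tfrac12(\|x\|_R-\Lambda_\alpha-1)^2\big)=N^{-(\sqrt\gamma-1)^2+o(1)}. \tag{19}$$

In particular $y\ne0$, because a constant feasible $\ell$ has $B\ge1-\alpha$.

Let $\kappa$ maximize $\langle S^ke,v\rangle_R$, and put $z=E[S^{-\kappa}v]$. For every unit vector $e'$,

$$\langle e',z\rangle_R\le E\big[\max_k\langle S^ke',v\rangle_R\big]\le\Lambda,$$

so that $\|z\|_R\le\Lambda$.

For fixed $\delta\in(0,1)$, only $N^{o(1)}$ lags have $\rho(k)>\delta$. A greedy selection therefore gives $N^{1-o(1)}$ shifts of $e$ with pairwise correlations at most $\delta$. The Sudakov–Fernique inequality [20] states that, of two centered Gaussian vectors, the one with larger mean square increments has the larger expected maximum. Comparison with independent variables yields $\langle e,z\rangle_R\ge\sqrt{1-\delta}\,(1-o(1))\Lambda$. As $\delta$ is arbitrary and $\|z\|_R\le\Lambda$, we obtain $\|z-\Lambda e\|_R=o(\Lambda)$.

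The optimal $\ell$ satisfies $\ell(z)=E[\ell(S^{-\kappa}v)]\le A(\ell)\le\alpha$. Hence $1-\ell(x+v)\ge1-\alpha$ whenever $\langle y,v\rangle_R\le-\langle y,x-z\rangle_R$. With $\vartheta$ the angle between $y$ and $x$, it follows that

$$\beta^\star(\alpha)\ge(1-\alpha)\Pr\big\{\xi\ge\big((\sqrt\gamma-1)\cos\vartheta+o(1)\big)\Lambda\big\}=N^{-(\sqrt\gamma-1)^2(\cos\vartheta)_+^2+o(1)}.$$

Comparison with (19) gives $\cos\vartheta\to1$, and hence (18). $\square$

*Remark 4*: Suppose that $x$ has $L$ nonzero samples and $R_q$ has condition number $\chi$. By Parseval's identity, $\sum_k\rho(k)^2\le N\max_ms_m^2/\sum_ms_m^2\le\chi L$. Part (b) thus covers short templates in long records, which is the setting of [2]. The level $2\ln N$ is the familiar threshold for scanning in Gaussian noise [21].

*Remark 5*: The attainable risks in this section do not depend on allowing laws with atoms. Suppose that $\phi$ has risks $(\alpha,\beta)$ over those members of the class which have densities. If $v'$ is an independent centered Gaussian vector with augmented covariance $R_q$, then $\sqrt{1-\varepsilon}\,v+\sqrt\varepsilon\,v'$ is such a member. So $r\mapsto E[\phi(r+\sqrt\varepsilon\,v')]$ has risks at most $(\alpha,\beta)$ over the class scaled by $\sqrt{1-\varepsilon}$. *Theorem 1* gives affine functions $\ell_\varepsilon$, which are bounded as in *Corollary 1*. By Fatou's lemma, any limit as $\varepsilon\to0$ has $A\le\alpha$ and $B\le\beta$ over the full class.

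## V. Interpretation of complex-valued CNNs from the perspective of minimax detection

The architecture in *Theorem 1* is determined by $G$, that is, by what is unknown about the feature. Maxima of linear functionals over a group are studied as invariant features in [22].

**Activation.** If only the position is unknown, (4) rectifies a real affine functional, as does each half of the split ReLU used in [2]. The real and imaginary parts of a general widely linear channel can be chosen independently, so $\lceil K/2\rceil$ such channels suffice for $K$ templates.

Suppose that the phase is also unknown and that the noise class is phase-invariant, as is $\mathcal P_2$ with $C_v=0$. Then $G=\{e^{\mathrm i\varphi}S^k\}$, and maximizing over $\varphi$ in (4) gives

$$M_\ell(r)=\max_{j,k}\ \mathrm{ReLU}\big(2|f_j^HS^{-k}r|+b_j\big). \tag{20}$$

In this case, a strictly linear convolution followed by the magnitude of the modReLU activation [23] is exactly minimax.

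**Depth.** Let $N=n_1\cdots n_J$ with all $n_i\ge2$. Index the samples by the leaves of a tree in which each node $a$ of height $i$ has children $a_c$, $c\in\mathbb Z_{n_i}$. Let $G$ rotate the children of every node independently. This models a feature whose parts, subparts and so on undergo their own cyclic displacements.

*Corollary 3*: For this group, with $K=1$ and $0<\alpha<1$, a network with $J$ convolution and max-pooling stages and $O(N^2)$ operations is minimax for every class satisfying (A1)–(A3). For a dominated class, it computes the only minimax detector.

*Proof:* Write $\ell(r)=\Re\{w^Hr\}+b$. For leaves $a,a'$, put $Y(a,a')=\Re\{w(a)^*r(a')\}$. For nodes of height $i$, put

$$Y(a,a')=\max_{k\in\mathbb Z_{n_i}}\ \sum_{c\in\mathbb Z_{n_i}}Y(a_c,a'_{c+k}). \tag{21}$$

Rotations in different subtrees are independent. By induction, $Y(\text{root},\text{root})=\max_g\Re\{w^Hg^{-1}r\}$.

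With $a$ as the channel and $a'$ as the position, (21) is a blockwise circular convolution followed by max-pooling over $n_i$ lags. Stage $i$ costs $O((N/(n_1\cdots n_{i-1}))^2)$ operations. Adding $b$, rectifying and clipping gives $\phi_\ell$. *Corollary 1* and *Theorem 2* complete the proof. $\square$

Recursions such as (21) are known from deformable part models [24]. *Corollary 3* adds the optimality of the resulting network among all detectors.

**Classification.** The experiment in [2] distinguishes between two patterns. Accordingly, let $r=gx_1+v$ or $r=gx_2+v$ with $g$ unknown, and let $\phi$ be the probability of declaring the second pattern.

*Theorem 5*: Assume (A1)–(A3), with $G$ finite. For every classifier $\phi$, there are affine functions $\ell_c$, $c\in G$, such that

$$\phi'(r)=\min\Big\{1,\ \max_g\mathrm{ReLU}\big(\min_c\ell_c(g^{-1}r)\big)\Big\} \tag{22}$$

has worst-case error probabilities no larger than those of $\phi$ on both patterns.

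*Proof:* Let $\epsilon_1,\epsilon_2$ be the worst-case errors of $\phi$, and let $\bar\phi$ be its $G$-average. *Lemma 1* gives finite convex $h_1\ge\bar\phi$ and $h_2\ge1-\bar\phi$ with $\bar E[h_i(x_i+v)]\le\epsilon_i$. For each $c\in G$, invariance of $\bar\phi$ implies $h_1(cr)+h_2(r)\ge1$. By (F1), choose $\ell_c$ with $1-h_2(r)\le\ell_c(r)\le h_1(cr)$.

Taking $g$ to be the identity in (22) gives $\phi'\ge1-h_2$. Taking $c=g$ in each inner minimum gives $\phi'\le h_1$. Since $\phi'$ is invariant, its errors are at most $\epsilon_1$ and $\epsilon_2$. $\square$

Thus one further operation, a minimum across channels, suffices to pass from detection to exact minimax classification of two patterns.

## VI. Conclusion

We have shown that the convolution-ReLU-max-pooling chain exactly solves the problem of detecting a template at an unknown location, when the noise is known only through convex bounds. For noise dominated by a reference law, it is the only solution, and its weights minimize the hinge loss. Its kernel is a soft-thresholded WLMF under second-order information, and a nonnegative combination of shifted WLMFs under Gaussian domination.

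The results concern worst-case risk, cyclic shifts and kernels of unrestricted length. The noise class is shift-invariant, but its members need not be strictly stationary or have independent samples. We make no claim for classes restricted in those ways, or about the convergence of backpropagation without location labels.

## References

[1] L. Stanković and D. Mandic, "Convolutional neural networks demystified: A matched filtering perspective-based tutorial," *IEEE Trans. Syst., Man, Cybern., Syst.*, 2023.

[2] Q. Wang, Z. Li, Z. Babic, W. Deng, L. Stanković, and D. P. Mandic, "Widely linear matched filter: A lynchpin towards the interpretability of complex-valued CNNs," arXiv:2401.16729, 2024.

[3] J. Yan *et al.*, "Generalized approach to matched filtering using neural networks," *Phys. Rev. D*, 2022.

[4] R. Balestriero and R. Baraniuk, "Mad Max: Affine spline insights into deep learning," *Proc. IEEE*, 2021.

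[5] A. B. Patel, T. Nguyen, and R. Baraniuk, "A probabilistic framework for deep learning," in *Proc. NeurIPS*, 2016.

[6] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, 1973.

[7] A. Magesh, Z. Sun, V. V. Veeravalli, and S. Zou, "Robust multi-hypothesis testing with moment-constrained uncertainty sets," arXiv:2210.12869.

[8] S. Verdú and H. V. Poor, "Minimax robust discrete-time matched filters," *IEEE Trans. Commun.*, 1983.

[9] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Statist.*, 2015.

[10] A. Juditsky and A. Nemirovski, "Hypothesis testing via affine detectors," *Electron. J. Statist.*, 2016.

[11] G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M. I. Jordan, "A robust minimax approach to classification," *J. Mach. Learn. Res.*, 2002.

[12] A. W. Marshall and I. Olkin, "Multivariate Chebyshev inequalities," *Ann. Math. Statist.*, 1960.

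[13] F. Farnia and D. Tse, "A minimax approach to supervised learning," in *Proc. NeurIPS*, 2016.

[14] S. Mazuelas, M. Romero, and P. Grünwald, "Minimax risk classifiers with 0-1 loss," arXiv:2201.06487.

[15] P. Dworczak and G. Martini, "The simple economics of optimal persuasion," *J. Political Economy*, 2019.

[16] P. Dworczak and A. Kolotilin, "The persuasion duality," arXiv:1910.11392.

[17] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[18] A. Birnbaum, "Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests," *Ann. Math. Statist.*, 1955.

[19] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[20] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

[21] E. Arias-Castro, D. L. Donoho, and X. Huo, "Near-optimal detection of geometric objects by fast multiscale methods," *IEEE Trans. Inf. Theory*, 2005.

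[22] J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer, "Group-invariant max filtering," *Found. Comput. Math.*, 2025.

[23] M. Arjovsky, A. Shah, and Y. Bengio, "Unitary evolution recurrent neural networks," in *Proc. ICML*, 2016.

[24] R. Girshick, F. Iandola, T. Darrell, and J. Malik, "Deformable part models are convolutional neural networks," in *Proc. CVPR*, 2015.
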